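# Bias of the iterated bootstrap for a growing number of iterations: a sharp growth law and optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bootstrap bias correction when the number of iterations $m$ grows with the sample size $n$. In the binomial model, the bias is understood for fixed $m$ and for $m=\infty$, and Jiao and Han asked how it evolves in between. We answer this question for the worst case over Lipschitz functions. Away from the boundary of the parameter space, the bias decreases like $\log\log m/\sqrt{n\log m}$. At the boundary, it grows like $n^{-1}m^{(1/3+o(1))\log\log m}$, although all the eigenvalues of the resampling operator lie in $[0,1]$. Hence the best number of iterations is $n^{(3/2+o(1))/\log\log n}$, and the bias diverges beyond $n^{(3+o(1))/\log\log n}$ iterations. For learning additive Lipschitz functionals on a large alphabet, we obtain the risk of the optimally stopped bootstrap with its exact constant. It improves on the plug-in rule by an unbounded factor and misses the minimax rate by a factor of exact order $(\log\log n)^{3/2}$.

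**Keywords:** bootstrap, bias correction, property estimation, early stopping, Bernstein operator.

**Mathematics subject classification:** 62F40, 62G05, 41A36.

## 1 Introduction

When a property of a distribution is learned from a sample on a large alphabet, the error of the plug-in rule is mostly bias. Estimators based on linear programming or polynomial approximation reduce this bias, and do with $n$ observations roughly what the plug-in rule does with $n\log n$ (Valiant and Valiant, 2011; Wu and Yang, 2016; Jiao et al., 2018; Hao and Orlitsky, 2019). The bootstrap of Efron (1979) is an older and entirely generic remedy. One estimates the bias by resampling, subtracts it, and repeats the operation on the corrected estimator (Hall and Martin, 1988).

The theory of this iteration mostly concerns smooth functionals. Koltchinskii and Zhilova (2021) analyze it in high-dimensional normal models, with a number of iterations fixed by the smoothness, and Schäfer (2024) studies its convergence for moment polynomials. The work closest to ours is Jiao and Han (2020), which treats arbitrary continuous functions in the binomial model.

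We recall the procedure in that model. One observes $X\sim\mathrm{Bin}(n,x)$ and wants to estimate $f(x)$. Resampling is described by the Bernstein operator
$$Bf(x)=\sum_{j=0}^n f(j/n)\binom nj x^j(1-x)^{n-j}.$$
The successive estimators are $\hat f_m(X/n)$, where
$$\hat f_1=f,\qquad \hat f_{m+1}=\hat f_m+(f-B\hat f_m).\tag{1}$$
Therefore
$$\hat f_m=\sum_{j=0}^{m-1}(I-B)^jf,\qquad f-B\hat f_m=(I-B)^mf.\tag{2}$$
The bias $e_m=(I-B)^mf$ is also the residual of $L^2$-boosting (Bühlmann and Yu, 2003) with base learner $B$.

Two regimes are known. For fixed $m$, the bias is controlled by a modulus of smoothness at scale $n^{-1/2}$, with constants depending on $m$ (Gonska and Zhou, 1994; Jiao and Han, 2020). For fixed $n$ and $m\to\infty$, it converges to the error of Lagrange interpolation at equispaced nodes, which can be huge (Sevy, 1995). Having described both regimes, Jiao and Han write:

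> *"It begs the question: how does $\|e_m(p)\|$ evolve as $m\to\infty$?"*

They examine one example numerically and report a long decrease followed by irregular growth.

This paper determines that evolution for the worst case over 1-Lipschitz functions. If $m\to\infty$ and $\log m\le n^{1/3}$, we prove that the worst-case bias is
$$\max\left\{(1+o(1))\frac{\sqrt2}{\pi^2}\,\frac{\log\log m}{\sqrt{n\log m}},\ \ \frac1n\,m^{(1/3+o(1))\log\log m}\right\}.\tag{3}$$
For all larger $m$, it exceeds every power of $n$. We deduce the optimal number of iterations, the number at which the procedure breaks down, and the exact worst-case risk on large alphabets. To our knowledge, these are the first sharp results for this class between the two known regimes.

Our results concern the ideal bootstrap, without Monte Carlo error, and a number of iterations that depends neither on the data nor on the functional. A particular function may tolerate more iterations than the worst one, as Section 4 shows.

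Section 2 treats the binomial model: the interior (Proposition 2.2), the boundary (Theorem 2.3) and optimal stopping (Theorem 2.6). Section 3 treats large alphabets (Theorem 3.1). Section 4 returns to the example of Jiao and Han. The proofs are in Section 5.

## 2 The iterated bootstrap in the binomial model

### 2.1 Framework

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. The operator $B$ fixes affine functions. It does not raise the degree of a polynomial, and it multiplies the leading coefficient of a polynomial of degree $l\le n$ by
$$\mu_l=\prod_{r=0}^{l-1}\Big(1-\frac rn\Big).$$
These numbers are its nonzero eigenvalues; see Cooper and Waldron (2000).

**Definition 2.1.** The worst-case bias is
$$\mathcal E_{n,m}(x)=\sup_{f\ 1\text{-Lipschitz}}|(I-B)^mf(x)|,\qquad \mathcal E_{n,m}=\sup_{x\in[0,1]}\mathcal E_{n,m}(x).$$
A point $x$ is an *interior point* if $nx(1-x)\ge m^{16}$, and a *boundary point* if $nx(1-x)\le m^{16}$.

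### 2.2 The bias at interior points

At an interior point, resampling is close to the convolution $G$ with the standard Gaussian density. Let $\gamma_m$ be the supremum of $|(I-G)^mg(0)|$ over 1-Lipschitz functions $g$ on $\mathbb R$.

**Proposition 2.2.**

*i) Let $x$ be an interior point, $N=nx(1-x)$ and $\sigma=\sqrt{x(1-x)/n}$. For $f$ 1-Lipschitz on $\mathbb R$, put $f_x(u)=f(x+\sigma u)/\sigma$. Then*
$$\big|\sigma^{-1}(I-B)^mf(x)-(I-G)^mf_x(0)\big|\le Cm^3N^{-1/4}.$$
*In particular, $|\sigma^{-1}\mathcal E_{n,m}(x)-\gamma_m|\le Cm^3N^{-1/4}$. Moreover, for $j\le m$, the function $(I-B)^jf$ is $Cm$-Lipschitz on the interval of interior points.*

*ii) We have $0<\gamma_m<\infty$ and, as $m\to\infty$,*
$$\gamma_m=\frac4{\pi^2}\,\frac{\log\log m+O(1)}{\sqrt{2\log m}}.$$

The iteration thus acts as an almost sharp frequency cutoff at $\sqrt{2\log m}$. The constant $4/\pi^2$ has the same origin as in the estimate of Kolmogorov (1935) for Fourier sums.

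### 2.3 Instability at the boundary

The following theorem is our main result.

**Theorem 2.3.** *Points i) and ii) hold as $m\to\infty$, uniformly in $n\ge(\log m)^3$.*

*i) For all boundary points $x$ and all $1\le j\le m$,*
$$\mathcal E_{n,j}(x)\le n^{-1}m^{(1/3+o(1))\log\log m}.$$

*ii) At the boundary point $1/n$,*
$$\mathcal E_{n,m}(1/n)\ge n^{-1}m^{(1/3-o(1))\log\log m}.$$

*iii) If $n$ is large enough and $\log m\ge n^{1/3}$, then $\mathcal E_{n,m}\ge\exp(c\min(\log m,n))$.*

Formula (3) follows from Proposition 2.2 and Theorem 2.3; when there is no interior point, its second term dominates. The same growth law holds on the space of all continuous functions, where the elementary bound is $2^m$.

**Corollary 2.4.** *As $m\to\infty$, uniformly in $n\ge(\log m)^3$, the operator norm of $(I-B)^m$ on $C[0,1]$ is $m^{(1/3+o(1))\log\log m}$.*

**Remark 2.5.** The eigenvalues of $I-B$ lie in $[0,1]$, so this is transient growth of a non-normal operator. Some instability is expected, because $B$ only reads equispaced values of $f$. Our proof of point iii) follows the argument of Platte et al. (2011), which uses polynomials that are small on a grid and large between its nodes (Coppersmith and Rivlin, 1992). That argument gives only a fixed power of $m$, and points i) and ii) require a different method.

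### 2.4 The optimal number of iterations

For a sequence $m=m_n$, define
$$\theta_n=\frac{\log m_n\,\log\log n}{\log n},\qquad \Lambda_n=\sqrt{\frac{(\log\log n)^3}{n\log n}},$$
so that $m_n=n^{\theta_n/\log\log n}$.

**Theorem 2.6.** *Let $n\to\infty$.*

*i) If $\theta_n\to\theta\in(0,3/2)$, then $\mathcal E_{n,m}\sim\dfrac{\sqrt2}{\pi^2\sqrt\theta}\,\Lambda_n$.*

*ii) If $\theta_n\to\theta\in[3/2,\infty]$, then $\dfrac{\log\mathcal E_{n,m}}{\log n}\to\dfrac\theta3-1$.*

*iii) The smallest worst-case bias satisfies*
$$\inf_{m\ge1}\mathcal E_{n,m}\sim\frac{2}{\sqrt3\,\pi^2}\,\Lambda_n,$$
*and every sequence that attains it asymptotically has $\theta_n\to3/2$.*

The plug-in rule has worst-case bias of order $n^{-1/2}$. Iterating helps for $0<\theta<3/2$, hurts for $\theta>3/2$, and makes the bias diverge for $\theta>3$. In the last case, the Banach–Steinhaus theorem gives a single Lipschitz function whose bias is unbounded along the sequence $m_n$. This applies to $m_n=\lceil n^a\rceil$ for every $a>0$.

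## 3 Additive functionals on large alphabets

### 3.1 Framework

Let $\mathbf p=(p_1,\dots,p_k)$ be a probability vector and $\hat{\mathbf p}$ the empirical frequencies of $n$ independent draws from it. Consider the functionals
$$F(\mathbf p)=\sum_{i=1}^kf_i(p_i),\qquad f_1,\dots,f_k\ \text{1-Lipschitz}.$$
The $\ell^1$ distance to a known distribution is an example. Since multinomial counts have binomial marginals, the iterated bootstrap acts on each term separately:
$$\hat F_m=\sum_{i=1}^k\hat f_{i,m}(\hat p_i),$$
where $\hat f_{i,m}$ is obtained from $f_i$ by (1). Each $\hat f_{i,m}$ can be tabulated exactly with $O(mn^2)$ arithmetic operations. Define the worst-case risk
$$\mathcal R_{n,k,m}=\sup_{F,\mathbf p}\big(\mathbb E[(\hat F_m-F(\mathbf p))^2]\big)^{1/2}.$$

### 3.2 Risk of the optimally stopped bootstrap

**Theorem 3.1.** *Let $n\to\infty$ and $k=n^{\beta+o(1)}$ with $0<\beta<1$. Put $\theta_*=\frac32(1-\beta)$.*

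*i) If $\theta_n\to\theta\in(0,\theta_*)$, then $\mathcal R_{n,k,m}\sim\dfrac{4}{\pi^2\sqrt{2\theta}}\,\sqrt k\,\Lambda_n$.*

*ii) If $\theta_n\to\theta\in[\theta_*,\infty]$, then $\dfrac{\log\mathcal R_{n,k,m}}{\log n}\to\dfrac\theta3-1+\beta$.*

*iii) The smallest worst-case risk satisfies*
$$\inf_{m\ge1}\mathcal R_{n,k,m}\sim\frac{4}{\pi^2\sqrt{3(1-\beta)}}\sqrt{\frac{k(\log\log n)^3}{n\log n}}.$$

In this regime, the plug-in rule has risk of order $\sqrt{k/n}$, and the minimax rate is $\sqrt{k/(n\log n)}$ (Jiao et al., 2018; Hao and Orlitsky, 2019). Resampling alone therefore multiplies the effective sample size by a factor of order $\log n/(\log\log n)^3$. No number of iterations yields the optimal factor $\log n$.

## 4 Illustration

The function examined numerically by Jiao and Han is $f(x)=|x-1/2|$. It is affine near the boundary, which delays the instability.

**Proposition 4.1.** *For $f(x)=|x-1/2|$, if $m\to\infty$ and $m\le n^{1/18}$, then*
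$$\|(I-B)^mf\|_\infty\sim\frac1{\pi\sqrt{2n\log m}}.$$

This describes the initial decrease of the bias. The exponent $1/18$ comes from the proof, and we do not locate the turning point for this particular function.

## 5 Proofs

Throughout, $y=\log m$. The symbol $M$ denotes a quantity of the form $\exp((1/3+o(1))\,y\log y)$, with $o(1)$ uniform in $n\ge y^3$. It absorbs any fixed power of $m$.

### 5.1 The Bernstein operator in the Legendre basis

Let $\mathcal H$ be the space of absolutely continuous complex-valued functions on $[0,1]$ with $f(0)=f(1)=0$ and finite norm $\|f\|_{\mathcal H}=\|f'\|_{L^2}$. Let $V_l\subset\mathcal H$ be the polynomials of degree at most $l$. The operator $B$ maps $\mathcal H$ into $V_n$ and is invertible on $V_l$ for $l\le n$.

With $P_i$ the Legendre polynomials, set
$$J_i(x)=\int_0^xP_{i-1}(1-2s)\,\mathrm ds=\frac{2x(1-x)P_{i-1}'(1-2x)}{i(i-1)},\qquad i\ge2.$$
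These functions form an orthogonal basis of $\mathcal H$ and satisfy
$$\|J_i\|_{\mathcal H}^2=\frac1{2i-1},\qquad \|J_i'\|_\infty=J_i'(0)=1,\qquad -x(1-x)J_i''=i(i-1)J_i.$$
For a polynomial $u=\sum u_iJ_i$, put $|u|_0=\sum|u_i|$. Then $u$ is $|u|_0$-Lipschitz and $|u(x)|\le x|u|_0$.

For $\eta\ge0$, let $w_i(\eta)$ be the value of the polynomial $J_i(x)/(x(1-x))$ at $1-2x=\cosh\eta$. This is a normalized Gegenbauer polynomial of index $3/2$, and Laplace's integral reads
$$w_i(\eta)=\mathbb E[Z^{i-2}],\qquad Z=\cosh\eta+\sinh\eta\cos\Theta,$$
where $\Theta$ has density $\frac2\pi\sin^2$ on $[0,\pi]$. It gives
$$w_i\le w_{i+1}\le e^\eta w_i,\qquad w_i'\le i\,w_i,\qquad w_i\ge c\,e^{(i-2)\eta}(1+i\eta)^{-3/2}.\tag{4}$$
The first pair of inequalities uses log-convexity of moments, $\mathbb EZ\ge1$ and $0<Z\le e^\eta$. The next uses $\partial_\eta Z\le Z$. For the last, use $Z\ge e^\eta(1-\eta\Theta^2/2)$ on the event $\Theta\le(1+i\eta)^{-1/2}$.

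Finally, set $Y_l=l(l-1)/(2n)$ and $\nu_l=\prod_{r=0}^{l-1}\frac{n-r}{n+r}$. Bounding each factor gives
$$\mu_l\le\sqrt{\nu_l}\le e^{-Y_l},\qquad\text{and}\qquad \mu_l\ge e^{-Y_l-l^3/(3n^2)}\ \text{ if } l\le n/2.\tag{5}$$

The first lemma shows that $B^{-1}$ has nonnegative entries in this basis and estimates their Laplace transform. The link between Jacobi and Hahn polynomials used in its proof is classical (Ciesielski, 1987), and the $\nu_l$ are the Bernstein–Durrmeyer eigenvalues (Derriennic, 1981). For related positivity results on connection coefficients, see Wilson (1970).

**Lemma 5.1.** *For $2\le l\le n$, let $h_l=B^{-1}J_l\in V_l$ and write $\mu_lh_l=\sum_{i=2}^lc_{li}J_i$, so that $c_{ll}=1$. Put $R_l(\eta)=\sum_ic_{li}w_i(\eta)/w_l(\eta)$.*

*i) All the $c_{li}$ are nonnegative. In particular, $R_l\ge1$.*

*ii) If $f\in\mathcal H$ and $Bf=\sum u_iJ_i$, then*
$$\sum_{i=2}^n\frac{|u_i|^2}{(2i-1)\nu_i}=n\sum_{j=0}^{n-1}\Big|f\Big(\frac{j+1}n\Big)-f\Big(\frac jn\Big)\Big|^2\le\|f\|_{\mathcal H}^2.$$
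*Consequently, $|Bf|_0\le\sqrt n\,\|f\|_{\mathcal H}$.*

*iii) For all $\eta>0$,*
$$\sum_ic_{li}e^{-\eta(l-i)}\le R_l(\eta)\le\exp\Big(\frac{l^3}{6n^2\eta}\Big).$$

*iv) For $\delta>0$ small enough, if $\eta\le\delta$, $l\eta\ge\delta^{-2}$ and $l\le\delta\eta n$, then*
$$\log R_l(\eta)\ge(1-C\delta)\frac{l^3}{6n^2\eta}.$$

*Proof. Point i).* Define
$$Tf(x)=-n^2x(1-x)\big[f(x+1/n)-2f(x)+f(x-1/n)\big].$$
This operator preserves each $V_l$. Differentiating $Bf$ twice and using $n(n-1)\binom{n-2}{j-1}=j(n-j)\binom nj$ gives $BTf=-x(1-x)(Bf)''$. Hence $Th_l=l(l-1)h_l$.

By Taylor's formula,
$$TJ_s=x(1-x)\sum_{r\ge1}\frac{4^rn^{2-2r}}{(2r)!}P_{s-1}^{(2r-1)}(1-2x).$$
The derivative of a Legendre polynomial is a nonnegative combination of Legendre polynomials of lower degree. Therefore $TJ_s=s(s-1)J_s+\sum_{i<s}T_{si}J_i$ with $T_{si}\ge0$. The eigenvalue equation becomes
$$\big(l(l-1)-i(i-1)\big)c_{li}=\sum_{s>i}c_{ls}T_{si},$$
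and the claim follows by downward induction on $i$.

*Point ii).* With $x_j=j/n$, let
$$\langle f,g\rangle_n=\frac1n\sum_{j=1}^{n-1}\frac{f(x_j)\overline{g(x_j)}}{x_j(1-x_j)}.$$
Summation by parts shows that $T$ is symmetric for this inner product and that $\langle Tf,f\rangle_n$ is the middle expression in ii). Thus the $h_l$ are orthogonal. Equivalently, the polynomials $h_l/(x(1-x))$ are orthogonal for the weights $x_j(1-x_j)/n$, so they are Hahn polynomials with parameters $(1,1,n-2)$.

Let $C_{l-2}$ and $H_{l-2}$ be the multiples of $J_l/(x(1-x))$ and $h_l/(x(1-x))$ that are monic in $\xi=2(1-2x)$. Their recurrences are (Koekoek et al., 2010, Sections 9.5 and 9.8)
$$C_{q+1}=\xi C_q-b_qC_{q-1},\qquad H_{q+1}=\xi H_q-b_q(1-t_q)H_{q-1},\tag{6}$$
where
$$b_q=1-\frac3{(2q+1)(2q+3)},\qquad t_q=\frac{(q+1)^2}{n^2}.$$

The squared norm of a monic orthogonal polynomial is the total mass times the product of the preceding recurrence coefficients. The continuous and discrete masses are $1/6$ and $(1-n^{-2})/6$. Since $\mu_lh_l$ and $J_l$ have the same leading coefficient,
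$$\frac{\langle Th_l,h_l\rangle_n}{\|J_l\|_{\mathcal H}^2}=\mu_l^{-2}\prod_{r=1}^{l-1}\Big(1-\frac{r^2}{n^2}\Big)=\frac1{\nu_l}.$$
On the grid, $f=\sum u_ih_i$, which proves the identity. Both inequalities follow from Cauchy–Schwarz. For the second, note that $(2i-1)\nu_i=(n+i-1)\nu_i-(n+i)\nu_{i+1}$, so that $\sum_{i=2}^n(2i-1)\nu_i=n-1$.

*Point iii).* The first inequality follows from (4). At $\xi=2\cosh\eta$, put $r_q=C_{q+1}/C_q$, $s_q=H_{q+1}/H_q$ and $d_q=s_q-r_q$. Then $R_l=\prod_{q=0}^{l-3}s_q/r_q$. By (6), $d_0=0$ and
$$d_q=\frac{b_qt_q}{s_{q-1}}+\frac{b_q\,d_{q-1}}{r_{q-1}s_{q-1}}.\tag{7}$$
Induction in (6) and (7) gives $s_q\ge r_q\ge e^\eta$. Thus $d_q\le e^{-\eta}t_q+e^{-2\eta}d_{q-1}$. As $t_q$ increases,
$$d_q\le\frac{t_q}{2\sinh\eta}\le\frac{t_q}{2\eta}.$$
Hence $\log R_l\le\sum_{q\le l-3}d_q\le l^3/(6n^2\eta)$.

*Point iv).* At $\eta=0$, induction gives $r_q=1+3/(2q+3)$. By (4), $r_q\le e^\eta(1+3/(2q+3))$ for every $\eta$. For $\delta l\le q\le l-3$, the hypotheses give $1/q\le\delta\eta$ and $d_{q-1},d_q\le l^2/(2n^2\eta)\le\delta^2\eta$. Consequently $b_q\ge1-\delta\eta$, and $r_{q-1}$, $s_{q-1}$, $s_q$ are at most $e^{(1+C\delta)\eta}$. Equation (7) yields
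$$d_q\ge(1-C\delta)t_q+\big(1-2\eta(1+C\delta)\big)d_{q-1}.$$
Let $S$ be the sum of the $d_q$ over this range. Summing, and using $l\ge\delta^{-3}$, we obtain
$$2\eta(1+C\delta)S\ge(1-C\delta)\frac{l^3}{3n^2}-d_{l-3},$$
where $d_{l-3}\le l^2/(2n^2\eta)\le\delta^2l^3/n^2$. Finally, $\log R_l\ge\sum d_q/s_q\ge(1-C\delta)S$. ∎

We next bound the resolvent. Call $z\in\mathbb C$ *admissible for $L$* if
$$|z-\mu_i|\ge\tfrac14\max(|z|,\mu_i),\qquad 2\le i\le L.$$
This holds if $|\arg z|\ge\pi/4$, if $|z|=4/3$, or if $|z|=\mu_L/2$.

**Lemma 5.2.** *Let $2\le L\le n$ and $\tau=L^2/(2n)$. Let $z$ be admissible for $L$, let $g\in V_L$, and put $v=B(z-B)^{-1}g$, the inverse being taken on $V_L$.*

*i) We have $|v|_0\le8\exp(2L^4/n^2)\,|g|_0$.*

*ii) If $n\ge64$, $L\le2n^{2/3}$ and $|z|\le e^{1-Y_L}$, then for every $\varepsilon>0$,*
$$|v|_0\le C_\varepsilon\exp\big((\tfrac13+\varepsilon)\,\tau\log(2+\tau)\big)\,|g|_0.$$

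*iii) For all $m\ge1$,*
$$|(I-B)^mg|_0\le C\mu_L^{-1}\exp\big(2L^4/n^2-m\mu_L/50\big)\,|g|_0.$$

*Proof.* Normalize $|g|_0=1$. Put $\kappa=L^3/(6n^2)$ and $|u|_\eta=\sum_i|u_i|e^{-\eta(L-i)}$, so that $|u|_\eta\le|u|_0\le e^{\eta L}|u|_\eta$. We have
$$v=zB^{-1}v-g.\tag{8}$$

*Point i).* In coordinates, (8) reads
$$\Big(1-\frac z{\mu_i}\Big)v_i=\sum_{l>i}\frac z{\mu_l}c_{li}v_l-g_i.$$
Let $S=\sum_i\max(1,|z|/\mu_i)\,|v_i|\,e^{-10\kappa(L-i)}$. Admissibility and Lemma 5.1 iii) give $S/4\le(e^{1/10}-1)S+1$. Hence
$$|v|_{10\kappa}\le S\le8.\tag{9}$$
This proves i), since $10\kappa L\le2L^4/n^2$.

*Point ii).* We lower the weight in (9) step by step. Fix $0<a\le1/4$ and put $\Delta_0=5/a$. If $a\tau<\Delta_0$, point i) gives a bound depending only on $a$. Otherwise, take $\Delta\in[\Delta_0,a\tau]$ and set
$$\eta=\kappa/\Delta,\qquad d=(1+a)^2n\Delta/L,\qquad\text{so that}\quad\eta d=(1+a)^2\tau/3.$$
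We have $d/(2L)\le0.4a$ and $1/(2L)\le0.4a$. Therefore $L-l\ge d$ implies
$$Y_L-Y_l\ge\frac{dL}n\Big(1-\frac{d+1}{2L}\Big)\ge(1+a)\Delta.$$

By (5), $|z|/\mu_l\le e^{4-(Y_L-Y_l)}$. Equation (8) and Lemma 5.1 iii) then give
$$|v|_\eta\le1+\sum_le^{4+\Delta-(Y_L-Y_l)}\,|v_l|\,e^{-\eta(L-l)}.$$
The terms with $L-l\ge d$ sum to at most $|v|_\eta/2$. Bounding the other terms, we get for every $\eta'\ge\eta$
$$|v|_\eta\le2+2e^{4+\Delta+(\eta'-\eta)d}\,|v|_{\eta'}.\tag{10}$$

Put $\Delta_r=(1+a)^r\Delta_0$ and $A_r=\max(1,|v|_{\kappa/\Delta_r})$. Let $r_*$ be the last index with $\Delta_{r}\le a\tau$. Applying (10) with $\Delta=\Delta_0$ and $\eta'=10\kappa$, and using (9), gives $\log A_0=O_a(\tau)$. Applying it with $\Delta=\Delta_r$ and $\eta'=(1+a)\eta$ gives
$$\log A_r\le\log A_{r-1}+C+\Delta_r+a(1+a)^2\tau/3,\qquad1\le r\le r_*.$$
Now $r_*\le\log\tau/\log(1+a)$ and $\sum_{r\le r_*}\Delta_r=O(\tau)$. Passing from the last weighted norm to $|v|_0$ costs $\exp(\kappa L/\Delta_{r_*})=e^{O_a(\tau)}$, because $\kappa L=2\tau^2/3$. Thus
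$$\log|v|_0\le\frac{a(1+a)^2}{3\log(1+a)}\,\tau\log\tau+O_a(\tau).$$
Choosing $a$ small proves ii).

*Point iii).* On $V_L$,
$$(I-B)^mg=\frac1{2\pi\mathrm i}\oint\frac{(1-z)^m}z\,B(z-B)^{-1}g\,\mathrm dz,$$
where the contour bounds $\{\mu_L/2\le|z|\le4/3,\ |\arg z|\le\pi/4\}$. Its points are admissible and satisfy
$$|1-z|^2\le1-(\sqrt2-\tfrac43)|z|\le1-\mu_L/25.$$
It remains to apply point i). ∎

**Lemma 5.3.** *For $n\ge y^3$, $1\le j\le m$ and $f\in\mathcal H$,*
$$|f-(I-B)^jf|_0\le M\sqrt n\,\|f\|_{\mathcal H}.$$

*Proof.* Normalize $\|f\|_{\mathcal H}=1$ and put $\psi_j(z)=\sum_{i<j}(1-z)^i$. Then
$$f-(I-B)^jf=\frac1{2\pi\mathrm i}\oint\psi_j(z)\,B(z-B)^{-1}f\,\mathrm dz,$$
where the contour bounds $\{|z|\le1/m\}\cup\{|z|\le4/3,\ |\arg z|\le\pi/4\}$. It has bounded length, its points are admissible for every $L$, and $|\psi_j|\le em$ on it. It suffices to prove $|Bu|_0\le M\sqrt n$ for $u=(z-B)^{-1}f$ and $z$ on the contour.

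Let $L$ be the largest integer with $|z|\le e^{1-Y_L}$. For large $m$, we have $2\le L\le2n^{2/3}$ and $L^2/(2n)\le y+2$. Let $\Pi$ be the orthogonal projection onto $V_L$, and $Q=I-\Pi$. Since $QB\Pi=0$,
$$zQu=Qf+QBQu,\qquad(z-B)\Pi u=g:=\Pi f+\Pi BQu.$$
By Lemma 5.1 ii) and (5), the norm of $QB$ on $\mathcal H$ is at most $e^{-Y_{L+1}}\le|z|/e$. The first equation gives $\|Qu\|_{\mathcal H}\le2m$, and so $|BQu|_0\le2m\sqrt n$.

By Cauchy–Schwarz, $|\Pi f|_0\le L$, whence $|g|_0\le Cm\sqrt n$. Lemma 5.2 ii) now gives $|B\Pi u|_0\le M\sqrt n$. ∎

**Lemma 5.4.** *Let $x\in[0,1]$ and $\varrho=(m+1)(nx+2m)$. If $f$ is 1-Lipschitz and vanishes on $[0,\varrho/n]\cap[0,1]$, then $|(I-B)^jf(x)|\le1/n$ for all $j\le m$.*

*Proof.* Let $X_0=nx$ and, given $X_i$, let $X_{i+1}\sim\mathrm{Bin}(n,X_i/n)$. Then $B^if(x)=\mathbb E f(X_i/n)$. Since $e^{1/(i+2)}-1\le1/(i+1)$, the process $\exp(X_i/(i+1))$ is a supermartingale. For $i\le m$,
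$$n|B^if(x)|\le\mathbb E(X_i-\varrho)_+\le(m+1)\,\mathbb Ee^{(X_i-\varrho)/(m+1)}\le(m+1)e^{-2m}.$$
Expand $(I-B)^j$ and use $2^m(m+1)e^{-2m}\le1$. ∎

### 5.2 Proofs for Section 2

*Proof of Proposition 2.2. Point i).* For Lipschitz $f$, we have $(Bf)'=Kf'$, where $K$ is the Markov operator
$$Kg(x')=\mathbb E\,g\Big(\frac{\mathrm{Bin}(n-1,x')+U}n\Big)$$
and $U$ is an independent uniform variable on $[0,1]$. In particular, $(I-B)^jf$ is $2^j$-Lipschitz and $|(I-B)^mf(x)|\le2^{m-1}\sigma$. If $N$ is bounded, so is $m$, and the claims are immediate. Assume therefore that $N$ is large.

We use two standard facts (Chen et al., 2011, Chapters 4 and 7). A binomial variable of variance $s^2$ is within $C/s$ in total variation of the discretized Gaussian with the same parameters. After standardization, it is within $C/s$ of $\mathcal N(0,1)$ in Wasserstein distance.

Work in the coordinate $u=(x'-x)/\sigma$ and on the window $|u|\le D=N^{1/4}$. There, $nx'(1-x')=N(1+O(N^{-1/4}))$. Hence the transition law of $K$ from $u$ is within $CN^{-1/4}$ of $\mathcal N(u,1)$ in total variation. By Bernstein's inequality, a step from the window exceeds $r$ in absolute value with probability at most $Ce^{-cr}$. For a starting point $|u|\le D/2$, it follows that
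$$2^m\,\mathbb P(\text{exit from the window within }m\text{ steps})\le Cm2^me^{-cD/m}\le CN^{-1/4}.\tag{11}$$
The same estimate holds for the chain with transition operator $B$.

Let $\tilde K$ coincide with $K$ on the window and with $G$ elsewhere. On bounded functions, $\|\tilde K-G\|\le CN^{-1/4}$. The operator $I-(I-G)^j$ is the convolution with a kernel $\varphi_j$ whose Fourier transform is $\chi_j(\omega)=1-(1-e^{-\omega^2/2})^j$. Hence
$$\|(I-G)^j\|\le1+C(\|\chi_j\|_2+\|\chi_j'\|_2)\le Cm,\qquad j\le m.$$
Expanding in powers of $\tilde K-G$ gives
$$\|(I-\tilde K)^j-(I-G)^j\|\le\sum_{r\ge1}\binom jr(Cm)^{r+1}(CN^{-1/4})^r\le Cm^3N^{-1/4}.$$
Together with (11), this shows that
$$\big|(I-K)^jf_x'(u)-(I-G)^jf_x'(u)\big|\le Cm^3N^{-1/4},\qquad|u|\le D/2,\ j\le m.\tag{12}$$
Taking $u=0$ proves the Lipschitz bound.

Finally, with $Z=(X/n-x)/\sigma$,
$$\sigma^{-1}(I-B)^mf(x)=-\mathbb E\int_0^Z(I-K)^{m-1}f_x'(u)\,\mathrm du.$$
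By (12) and the exponential tail of $Z$, replacing $K$ by $G$ costs at most $Cm^3N^{-1/4}$. Replacing $Z$ by a standard Gaussian variable then costs at most $CmN^{-1/2}$. The resulting expression is $(I-G)^mf_x(0)$.

*Point ii).* Put $\Psi(u)=\int_u^\infty\varphi_m$. Since $\varphi_m$ is even and has integral one,
$$(I-G)^mg(0)=-\int_0^\infty\big(g'(u)-g'(-u)\big)\Psi(u)\,\mathrm du.$$
Therefore $\gamma_m=2\int_0^\infty|\Psi|\in(0,\infty)$.

On $[0,\infty)$, the function $\rho=1-\chi_m$ is the distribution function of a variable $\Omega$ such that $\Omega^2/2$ is the maximum of $m$ independent standard exponential variables. Let $\Omega_0=\sqrt{2y}$. The bounds
$$\mathbb P(\Omega^2/2>y+t)\le e^{-t},\qquad\mathbb P(\Omega^2/2<y-t)\le e^{-e^t},\qquad\rho(\omega)\le(\omega^2/2)^m$$
give $\mathbb E|\log(\Omega/\Omega_0)|=O(\Omega_0^{-2})$ and $\mathbb E[1/\Omega]\sim1/\Omega_0$. With $\mathrm{si}(t)=\int_t^\infty s^{-1}\sin s\,\mathrm ds$, Fourier inversion gives, for $u>0$,
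$$\Psi(u)=\frac1\pi\,\mathbb E[\mathrm{si}(\Omega u)]=\frac1\pi\int_0^\infty\rho(\omega)\frac{\sin\omega u}\omega\,\mathrm d\omega.$$

As $|\partial_\omega\mathrm{si}(\omega u)|\le1/\omega$, we have $\Psi(u)=\mathrm{si}(\Omega_0u)/\pi+O(\Omega_0^{-2})$ uniformly in $u$. Since $\mathrm{si}$ is bounded and $\mathrm{si}(t)=t^{-1}\cos t+O(t^{-2})$,
$$\int_0^{\Omega_0}|\Psi|=\frac{2\log(\Omega_0^2)+O(1)}{\pi^2\,\Omega_0}.$$
For the tail, note that $0\le\rho'/\omega\le1$ and $0\le\rho/\omega^2\le1$, and that both functions have integral $\mathbb E[1/\Omega]$. Integration by parts and Plancherel's identity give
$$\int_0^\infty u^2\Psi(u)^2\,\mathrm du\le C\|(\rho/\omega)'\|_2^2\le C/\Omega_0.$$
By Cauchy–Schwarz, $\int_{\Omega_0}^\infty|\Psi|\le C/\Omega_0$. ∎

*Proof of Theorem 2.3. Point i).* By symmetry, assume $x\le1/2$. Then $nx\le2m^{16}$, and $\varrho\le Cm^{17}$ in Lemma 5.4. By that lemma, replacing a 1-Lipschitz $f$ by $f(\min(\cdot,\varrho/n))$ changes $(I-B)^jf(x)$ by at most $1/n$. Subtracting an affine function does not change it. We thus obtain a 2-Lipschitz function $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le\sqrt{\varrho/n}$. By Lemma 5.3,
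$$|(I-B)^jg(x)|\le|g(x)|+x\,|g-(I-B)^jg|_0\le x(2+M\sqrt\varrho)\le M/n.$$

*Point ii).* We construct an eigenfunction that survives $m$ iterations, but is extremely close to a polynomial of slightly lower degree that does not. Their difference is then strongly amplified.

Let $L$ be the smallest integer with $\mu_L\le1/(2m)$, and $l$ the largest with $\mu_l\ge y^3/m$. For large $m$, (5) gives
$$L\le2n^{2/3},\qquad\mu_L\ge\frac1{4m},\qquad\tau:=\frac{L^2}{2n}=y+O(1),\qquad0<L-l\le\frac{Cn\log y}L.$$
Let $\Phi=\sum_{i\le L}a_iJ_i$ be an eigenfunction of $B$ with eigenvalue $\mu_L$. Its coefficients satisfy
$$(\mu_L^{-1}-\mu_i^{-1})\,a_i=\sum_{s>i}\mu_s^{-1}c_{si}a_s.$$
By Lemma 5.1 i), we may take $a_i\ge0$ and $\sum a_i=1$. Then $\Phi'(0)=1$, and the identity $(B\Phi)'(0)=n\Phi(1/n)$ gives $\Phi(1/n)=\mu_L/n$.

Set $f=\sum_{i>l}a_iJ_i$ and $A=\sum_{i>l}a_i$, so that $f$ is $A$-Lipschitz. Lemma 5.2 iii), applied on $V_l$, gives
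$$|(I-B)^m(\Phi-f)|_0\le Cm\exp(Cy^2-y^3/50)=o(1/m).$$
Since $(1-\mu_L)^m\ge1/2$, we conclude that
$$\mathcal E_{n,m}(1/n)\ge\frac{c}{mnA}.\tag{13}$$

It remains to bound $A$. Put $W(\eta)=\sum_ia_iw_i(\eta)$, so that $W(0)=1$. Let $\mathsf I$ be a random index with law $a_iw_i(\eta)/W(\eta)$, and let $D(\eta)=\mathbb E[L-\mathsf I]$. Evaluating $\mu_LB^{-1}\Phi=\Phi$ at $1-2x=\cosh\eta$ gives
$$\mathbb E\Big[\frac{\mu_L}{\mu_{\mathsf I}}R_{\mathsf I}(\eta)\Big]=1.$$
By Jensen's inequality,
$$\mathbb E[\log R_{\mathsf I}(\eta)]\le\mathbb E\Big[\log\frac{\mu_{\mathsf I}}{\mu_L}\Big]\le\frac L{n-L}\,D(\eta).\tag{14}$$

Fix a small $\delta>0$ and put
$$\eta_1=\frac\tau{\delta^2L},\qquad\eta_2=\frac{\tau^2}{L\log y}.$$
Since $n\ge y^3$, we have $\eta_2\le C/\log y$ and $L/n\to0$. We claim that, for large $m$,
$$D(\eta)\ge(1-C\delta)\frac\tau{3\eta},\qquad\eta_1\le\eta\le\eta_2.\tag{15}$$
If $D(\eta)>\delta^2L$, this follows from $\eta\ge\eta_1$. Otherwise, Markov's inequality gives $\mathbb P(\mathsf I\ge(1-\delta)L)\ge1-\delta$. Lemma 5.1 iv) applies to all indices in $[(1-\delta)L,L]$, and $R_i\ge1$ for the others. The left side of (14) is therefore at least $(1-C\delta)L^3/(6n^2\eta)$, which proves (15).

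By (4), $(\log W)'\le L-D$. Integrating and using (15),
$$\log W(\eta_2)\le L\eta_2-(1-C\delta)\frac\tau3\log\frac{\delta^2\tau}{\log y}.$$
By (4) again, $A\le W(\eta_2)/w_l(\eta_2)$ and $\log w_l(\eta_2)\ge l\eta_2-C\log y$. Since $(L-l)\eta_2=O(y)$,
$$\log A\le-\frac{1-C\delta}3\,y\log y+O_\delta(y\log\log y).$$
As $\delta$ is arbitrary, (13) proves ii).

*Point iii).* Fix $\delta\le1/2$ so small that the factor $1-C\delta$ in Lemma 5.1 iv) is at least $1/2$. Put
$$\ell=\min(y,n),\qquad l=\lfloor\delta^2\sqrt{n\ell}\rfloor,\qquad\eta=\frac l{\delta n},\qquad g=\mu_lh_l.$$
For large $n$, Lemma 5.1 i), iv) and (4) give
$$g'(0)=|g|_0\ge R_l(\eta)\ge e^{c\ell}.$$
Markov's inequality for polynomials then yields $\|g\|_\infty\ge|g|_0/(2n^2)$.

Let $f$ be the piecewise linear interpolant of $g$ on the grid. By Lemma 5.1 ii) and (5), $\|f\|_{\mathcal H}\le1$. So $\|f\|_\infty\le1$ and $f$ is $\sqrt n$-Lipschitz. As $B(f-g)=0$,
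$$(I-B)^mf=f-g+(I-B)^mg.$$
We have $\mu_l\ge m^{-1/2}$, $l^4/n^2\le y^2$ and $n\le y^3$. Lemma 5.2 iii) therefore bounds the last term by $|g|_0/(4n^2)$ for large $n$. Hence $\sqrt n\,\mathcal E_{n,m}\ge e^{c\ell}/(4n^2)-1$, and the claim follows because $\ell\ge n^{1/3}$. ∎

*Proof of Corollary 2.4.* At $x=1/n$, Lemma 5.4 has $\varrho\le Cm^2$. If $f$ is 1-Lipschitz and $f(0)=0$, then $f(\min(\cdot,\varrho/n))$ is bounded by $\varrho/n$. The operator norm is therefore at least $(n\mathcal E_{n,m}(1/n)-1)/\varrho$, and Theorem 2.3 ii) gives the lower bound.

For the upper bound, let $\|f\|_\infty\le1$ and write $(I-B)^mf=f-\sum_{j<m}(I-B)^jBf$. The function $Bf$ is $2n$-Lipschitz, so Theorem 2.3 i) bounds each term by $M$ at boundary points.

Now let $x$ be an interior point. Cauchy–Schwarz gives $|(Bf)'(x')|\le\sqrt{n/(x'(1-x'))}$. On the window of (11), $Bf$ thus agrees with a $C/\sigma$-Lipschitz function bounded by one. Proposition 2.2 and (11) bound each term by $C$. ∎

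*Proof of Theorem 2.6.* If $\theta_n\to\theta\in(0,\infty)$, then $m=n^{o(1)}$, $\log y\sim\log\log n$, and
$$M=n^{\theta/3+o(1)},\qquad\frac{\gamma_m}{\sqrt n}\sim\frac4{\pi^2\sqrt{2\theta}}\,\Lambda_n.\tag{16}$$
Points i) and ii) follow from (3) when $\theta$ is finite. When $\theta=\infty$, use Theorem 2.3 ii) if $y\le n^{1/3}$, and Theorem 2.3 iii) otherwise.

For iii), letting $\theta\uparrow3/2$ in i) gives the upper bound. Conversely, take any sequence $m_n$ and pass to a subsequence along which $\theta_n\to\theta\in[0,\infty]$. If $\theta>3/2$, then $\mathcal E_{n,m}/\Lambda_n\to\infty$ by ii). If $\theta\le3/2$, then $m=n^{o(1)}$, and Proposition 2.2 gives
$$\mathcal E_{n,m}\ge\mathcal E_{n,m}(1/2)\sim\frac{\gamma_m}{2\sqrt n}.$$
For $\theta>0$, we conclude by (16). For $\theta=0$, we have $\gamma_m/(\sqrt n\Lambda_n)\to\infty$, because every $\gamma_m$ is positive and $y^{-1/2}\log y$ is eventually decreasing. ∎

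### 5.3 Proofs for Sections 3 and 4

*Proof of Theorem 3.1.* Suppose first that $\theta_n\to\theta\in(0,\infty)$. Since $\sum_i\sqrt{p_i}\le\sqrt k$, Proposition 2.2 and Theorem 2.3 i) bound the bias of $\hat F_m$ by
$$(1+o(1))\gamma_m\sqrt{k/n}+kM/n.$$

For the variance, let $[x_1,1-x_1]$ be the interval of interior points, so that $x_1\le2m^{16}/n$. Let $g_i$ agree with $\hat f_{i,m}$ on this interval and be extended continuously by constants. By (2) and Proposition 2.2 i), $g_i$ is $Cm^2$-Lipschitz. By (2) and Theorem 2.3 i), $\|\hat f_{i,m}-g_i\|_\infty\le M/n$.

Changing one observation changes $\sum_ig_i(\hat p_i)$ by at most $Cm^2/n$. By the Efron–Stein inequality, this sum has standard deviation at most $Cm^2/\sqrt n$, which is $o(\gamma_m\sqrt{k/n})$ because $m=n^{o(1)}$. Therefore
$$\mathcal R_{n,k,m}\le(1+o(1))\gamma_m\sqrt{k/n}+kM/n.\tag{17}$$

For every $m$, the risk is at least the absolute bias. Consider the uniform distribution, then a distribution with $k-1$ masses equal to $1/n$, then one with an arbitrary first mass. Setting the unused $f_i$ to zero gives
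$$\mathcal R_{n,k,m}\ge\max\big\{k\,\mathcal E_{n,m}(1/k),\ (k-1)\,\mathcal E_{n,m}(1/n),\ \mathcal E_{n,m}\big\}.\tag{18}$$
Whenever $m=n^{o(1)}$, the point $1/k$ is interior, and the first term is equivalent to $\gamma_m\sqrt{k/n}$.

For $\theta\in(0,\infty)$, (16) shows that the two terms of (17) are $n^{(\beta-1)/2+o(1)}$ and $n^{\beta-1+\theta/3+o(1)}$. They cross at $\theta=\theta_*$, and the first two terms of (18) match them. For $\theta=\infty$, use the third term of (18) and Theorem 2.6 ii). This proves i) and ii).

For iii), the upper bound follows by letting $\theta\uparrow\theta_*$. The lower bound follows from the subsequence argument used for Theorem 2.6 iii): apply ii) when $\theta>\theta_*$, and the first term of (18) when $\theta\le\theta_*$. ∎

*Proof of Proposition 4.1.* At a boundary point $x\le1/2$, we have $\varrho\le Cm^{17}\le n/2$ for large $n$. Since $f$ differs from an affine function by $2(x-1/2)_+$, Lemma 5.4 bounds the bias by $2/n$. The other boundary is symmetric.

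With $\rho$ and $\Omega$ as in the proof of Proposition 2.2, the formula $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\,\omega^{-2}\,\mathrm d\omega$ gives
$$\big((I-G)^m|\cdot|\big)(u)=-\frac2\pi\int_0^\infty\rho(\omega)\frac{\cos\omega u}{\omega^2}\,\mathrm d\omega.$$
Its modulus is largest at $u=0$, where it equals $\frac2\pi\mathbb E[1/\Omega]\sim2/(\pi\sqrt{2y})$. We conclude by Proposition 2.2 i), since $\sigma\le1/(2\sqrt n)$ with equality at $x=1/2$. ∎
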